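# JUMP BOUNDS FOR BILEVEL VARIATIONAL INEQUALITIES WITH A STRONGLY MONOTONE, NON-LIPSCHITZ UPPER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable bilevel variational inequalities in a real Hilbert space. The upper operator is $\beta$-strongly monotone, continuous and bounded on bounded sets, and the lower operator is continuous and pseudomonotone. For a projection algorithm with finite inner loops we prove strong convergence and a dimension-free bound on the number $N_\varepsilon$ of jumps of size $\varepsilon$ made by the iterates. If the upper operator has a non-Lipschitz modulus $\omega$, with $\omega(\sqrt y)^2$ concave, then $\log(1+N_\varepsilon)\le(\pi+o(1))\beta^{-1}\int_\varepsilon^1\omega(t)t^{-2}dt$. In infinite dimension, and on a class of problems specified below, no convergent deterministic method has a smaller worst-case order. We find the optimal constant in two cases: it is $\pi$ for nearly Lipschitz moduli, and $\pi/\sqrt2$ when only the oscillation of the upper operator is bounded.

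*2020 Mathematics Subject Classification.* 65K15, 47J20, 47J25.

*Key words and phrases.* Bilevel variational inequalities, strong convergence, modulus of continuity, jump inequality, oracle lower bound.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. For an operator $A$, we write $\mathrm{Sol}(A,C)$ for the set of $x\in C$ with $\langle A(x),y-x\rangle\ge0$ for all $y\in C$. Given $F:C\to\mathcal H$ and $G:\mathcal H\to\mathcal H$, the *bilevel variational inequality* (BVI) is the problem

$$\text{find }x^*\in \mathrm{Sol}(G,C)\text{ with }\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in \mathrm{Sol}(G,C).$$

When $F=\mathrm{Id}-a$, it asks for the lower-level solution nearest to $a$. When $F$ is the gradient of a convex function, it minimizes that function over the lower-level solutions. A general $F$ also covers games played on this solution set.

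Anh [1, Theorem 3.8] obtained strong convergence of a double-loop extragradient algorithm for solvable problems in which $F$ is strongly monotone, $G$ is monotone, and both are Lipschitz continuous. Its inner loop must come within a prescribed distance of its own limit, and no stopping test is supplied. Other strongly convergent algorithms, including single-loop ones and ones for pseudomonotone $G$, are given in [2, 10, 17]. Qualitative convergence of regularization without Lipschitz continuity goes back to [6, 7]. Recent work gives rates for gap functions and residuals [5, 8], also for nonsmooth operators [11]. Without an error bound, these rates do not control the iterates in norm.

In this generality there is no effective rate of norm convergence; see [15, Section 3]. One can instead count how often the iterates move by a given amount $\varepsilon$, as in ergodic theory [3], or ask for the weaker information in a rate of metastability. Kohlenbach [13] obtained such rates for the selection operator $\mathrm{Id}-a$. The closest results to ours are the metastability rates of Körnlein [15] for hybrid steepest descent, and those of Kohlenbach and Pinto [14] and Firmino and Leuştean [9] for viscosity methods. They require $\mathrm{Id}-\mu F$ to be of contractive type for some $\mu>0$, so $F$ must be Lipschitz continuous.

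We remove both Lipschitz conditions of [1] and strengthen its conclusion to a uniform jump bound. We assume:

- $(B_1)$ $F$ is $\beta$-strongly monotone, continuous, and bounded on bounded subsets of $C$.
- $(B_2)$ $G$ is continuous on $C$, $\mathrm{Sol}(G,C)\neq\emptyset$, and $\langle G(y),y-x\rangle\ge0$ for all $x\in \mathrm{Sol}(G,C)$, $y\in C$.

The inequality in $(B_2)$ holds for every pseudomonotone $G$. A simpler version of our algorithm is available under the additional condition

- $(B_3)$ $G$ is monotone on $C$ and bounded on bounded subsets of $C$.

The assumptions of [1] imply all three conditions.

If $F$ has modulus $\omega$ in the sense of Definition 2.1, put

$$\Phi(\varepsilon)=\frac1\beta\int_\varepsilon^1\frac{\omega(t)}{t^2}\,dt. \tag{1.1}$$

Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$. Theorem 3.5 bounds the number of $\varepsilon$-jumps of our iterates by $\exp((\pi+o(1))\Phi(\varepsilon))$, uniformly over problems with $\|F(x^*)\|\le\beta\rho$. If $\dim\mathcal H=\infty$ and $\beta\rho>\omega(0)$, Theorem 4.3 shows that every convergent deterministic method that accesses $G$ through its values needs an exponent of this order. For example, under these conditions, if we know only that $\|F(x)-F(y)\|\le L$, the best possible worst-case number of jumps is

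$$\exp\Big(\big(\tfrac{\pi}{\sqrt2}+o(1)\big)\frac{L}{\beta\varepsilon}\Big).$$

We know of no earlier bounds of this kind for non-Lipschitz, non-gradient $F$. For Hölder moduli we determine the order of the exponent, but not its exact constant. For Lipschitz $F$ our bound is polynomial in $1/\varepsilon$, and we do not claim that its degree is optimal.

Section 2 presents the algorithm, Section 3 the upper bounds, and Section 4 the lower bounds.

## 2. PRELIMINARIES

Recall that $F$ is $\beta$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2$ on $C$, where $\beta>0$. We use the following known facts.

- $(P_1)$ The projection $Pr_C$ is nonexpansive, and $z=Pr_C(x)$ if and only if $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$.
- $(P_2)$ If $A$ is continuous and strongly monotone on a nonempty closed convex set $D$, then $\mathrm{Sol}(A,D)$ is a single point [12, Chapter III].
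- $(P_3)$ Under $(B_2)$, $\mathrm{Sol}(G,C)=\{x\in C:\langle G(y),y-x\rangle\ge0\ \forall y\in C\}$. For the inclusion $\supset$, replace $y$ by $x+t(y-x)$ and let $t\downarrow0$.

Thus $\mathrm{Sol}(G,C)$ is closed and convex, and (BVI) has a unique solution $x^*$ under $(B_1)$–$(B_2)$.

**Definition 2.1.** A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $\Omega(y):=\omega(\sqrt y)^2$ is concave. We allow $\omega(0)>0$. We say that $F$ *has modulus* $\omega$ on a set if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ there.

For $\rho>0$, the class $\mathcal P(\beta,\omega,\rho)$ consists of the problems satisfying $(B_1)$–$(B_2)$ for which $\|F(x^*)\|\le\beta\rho$ and $F$ has modulus $\omega$ on $\{x\in C:\|x-x^*\|\le\rho\}$.

Every problem satisfying $(B_1)$–$(B_2)$ lies in such a class with $\omega$ constant. A modulus is locally Lipschitz on $(0,\infty)$, and $\omega',\Omega'$ denote right derivatives.

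**Definition 2.2.** For a sequence $\{x^k\}$, let $N_\varepsilon(\{x^k\})$ be the supremum of all $N$ for which there are indices $k_0<\dots<k_N$ with $\|x^{k_{i+1}}-x^{k_i}\|\ge\varepsilon$ for all $i<N$.

A finite or infinite sequence $\{p_n\}$ is an *$F$-chain* if
$$\langle F(p_n),p_m-p_n\rangle\ge0\quad\text{whenever }n<m.$$

Subsequences of chains are chains. If $N_\varepsilon$ is finite for every $\varepsilon>0$, the sequence is Cauchy. Indeed, if every tail contains two points at distance at least $2\varepsilon$, then every term has a later term at distance at least $\varepsilon$ from it.

Our algorithm has two versions. Version I needs $(B_1)$–$(B_2)$. Version II needs $(B_3)$ as well, and projects only onto $C$.

**Algorithm 2.3.** *Initialization.* Take $x^{-1}\in C$, $C_0=C$ and $k=0$. Put $\delta_k=1/(k+1)$. Let $A_k=F$ in Version I and $A_k=F+kG$ in Version II.

*Step 1.* Set $x^{k,0}=Pr_{C_k}(x^{k-1})$ and $c_0=\|A_k(x^{k,0})\|^2/\beta^2$. For $j=0,1,\dots$, while $c_j>\delta_k^2/2$, compute
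$$\begin{cases}\gamma_j=\beta\delta_k^2\big/\big(2\beta^2\delta_k^2+\|A_k(x^{k,j})\|^2\big),\\ x^{k,j+1}=Pr_{C_k}\big(x^{k,j}-\gamma_jA_k(x^{k,j})\big),\\ c_{j+1}=(1-2\beta\gamma_j)c_j.\end{cases}$$
At the first $j$ with $c_j\le\delta_k^2/2$, set $x^k=x^{k,j}$.

*Step 2.* In Version II, set $C_{k+1}=C$. In Version I, let $1/s_k$ be the largest power of $2$ dividing $k+1$, and set
$$\begin{cases}z^k=Pr_C(x^k-G(x^k)),\\ y^k=x^k+s_k(z^k-x^k),\\ C_{k+1}=\{x\in C_k:\langle G(y^k),x-y^k\rangle\le0\}.\end{cases}$$

*Step 3.* Replace $k$ by $k+1$ and return to Step 1.

**Remark 2.4.** The ingredients of the algorithm are classical. Version II follows Browder's regularization [6]. Version I uses separating half-spaces as in [20] and accumulates them as in [21], with the recurring steps $s_k$ in place of a line search. Our contribution is the jump bound and its optimality.

**Remark 2.5.** If $F=\nabla f$, then $f$ increases by at least $\beta\varepsilon^2/2$ at each $\varepsilon$-jump of a chain. A chain in a fixed bounded set therefore has $O(\varepsilon^{-2})$ jumps, whatever the modulus. For general $F$ this argument is unavailable, and Section 4 shows that its conclusion fails.

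## 3. CONVERGENCE RESULTS

We assume $(B_1)$–$(B_2)$, and also $(B_3)$ when Version II is used. By $(B_2)$, $\mathrm{Sol}(G,C)\subset C_k$. By $(P_2)$, $\mathrm{Sol}(A_k,C_k)$ consists of one point, which we call $p^k$.

**Lemma 3.1.** *Every inner loop terminates, and $\|x^k-p^k\|\le\delta_k$.*

*Proof.* For $x\in C_k$ we have $\langle A_k(x),x-p^k\rangle\ge\beta\|x-p^k\|^2$. Put $E_j=\|x^{k,j}-p^k\|^2$. Then $E_0\le c_0$, and $(P_1)$ gives
$$E_{j+1}\le(1-2\beta\gamma_j)E_j+\gamma_j^2\|A_k(x^{k,j})\|^2\le(1-2\beta\gamma_j)E_j+\beta\gamma_j\delta_k^2.$$
Since $0<2\beta\gamma_j\le1$, induction yields $E_j\le c_j+\delta_k^2/2$. The inner iterates and their images under $A_k$ are therefore bounded, so $\gamma_j$ stays away from zero. Hence $c_j$ decreases geometrically and the loop stops, with $E_j\le\delta_k^2$. $\square$

**Lemma 3.2.** *The sequence $\{p^k\}$ is an $F$-chain, and*
$$\langle F(p^k),x^*-p^k\rangle\ge0,\qquad \|p^k-x^*\|\le\|F(x^*)\|/\beta. \tag{3.1}$$

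*Proof.* In Version I, the set $C_k$ contains $x^*$ and all $p^l$ with $l>k$. This gives the chain property and the first inequality.

In Version II, let $k<l$ and $v=p^l-p^k$. Then $\langle A_k(p^k),v\rangle\ge0\ge\langle A_l(p^l),v\rangle$, so
$$l\langle F(p^k),v\rangle-k\langle F(p^l),v\rangle\ge kl\langle G(p^l)-G(p^k),v\rangle\ge0.$$
Since $\langle F(p^l),v\rangle\ge\langle F(p^k),v\rangle$, we get $(l-k)\langle F(p^k),v\rangle\ge0$. Also, $\langle F(p^k),x^*-p^k\rangle\ge k\langle G(p^k),p^k-x^*\rangle\ge0$.

In both versions, strong monotonicity now gives $\beta\|x^*-p^k\|^2\le\langle F(x^*),x^*-p^k\rangle$, which proves the second inequality. $\square$

To count the jumps of a chain we use three functions on $\mathbb R$:
$$\Lambda(s)=\frac1{1+e^{-2s}},\qquad \Theta(s)=\frac1{2\cosh s},\qquad K(s)=\frac1\pi\log\coth\frac{|s|}2.$$
The identity in the next lemma is an instance of Bode's gain–phase relation [4].

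**Lemma 3.3.** *We have $\Theta=K*\Lambda'$. Moreover, $K(s)\le e^{-s}$ for $s\ge1$, and*
$$\int_{\mathbb R}K(s)e^{\eta|s|}ds\le\frac{\pi}{2(1-\eta)}\qquad(0<\eta<1).$$

*Proof.* The function $\log|(z+1)/(z-1)|$ is the real part of an $H^2$ function in the upper half-plane, so it is the Poisson integral of its boundary values. These values are odd. Differentiating horizontally at $z=i\zeta$, $\zeta>0$, gives
$$\frac{\zeta}{1+\zeta^2}=\frac1\pi\int_0^\infty\log\Big|\frac{y+1}{y-1}\Big|\,\frac{2y\zeta^2}{(y^2+\zeta^2)^2}\,dy.$$
With $\zeta=e^s$ and $y=e^\sigma$, this is $\Theta=K*\Lambda'$. The two estimates follow from $K(s)=\frac2\pi\sum_{n\text{ odd}}e^{-n|s|}/n$ and $\sum_{n\text{ odd}}n^{-2}=\pi^2/8$, where $n\ge1$. $\square$

The next lemma is the main estimate. Its logarithm is related to the logarithmic growth of the triangular projection [16]. The proof uses the modulus and the strong monotonicity separately at every time scale.

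**Lemma 3.4.** *Let $p_0,\dots,p_N$, with $N\ge1$, be an $F$-chain on which $F$ is $\beta$-strongly monotone and has modulus $\omega$. Suppose that, for all admissible $n,m$,*
$$\|p_{n+1}-p_n\|\ge\varepsilon>0,\qquad\|p_n-p_m\|\le\Delta,\qquad\|F(p_n)\|\le M,$$
*where $M\ge\beta\Delta/2$. Put $\varepsilon_1=\varepsilon\sqrt{N/(N+1)}$ and $Q=4M\Delta/(\beta\varepsilon_1^2)$. Then, for $0<\eta<1$,*
$$\log(N+1)\le\frac{\pi}{\beta(1-\eta)}\min\Big\{\int_{\varepsilon_1}^\Delta\frac{\omega(t)}{t^2}dt+\frac{\omega(\Delta)}{2\Delta},\ \frac{\omega(\Delta)}{\sqrt2\,\varepsilon_1}\Big\}+\Big(2+\frac1\eta\Big)\log Q+3. \tag{3.2}$$

*Proof.* **Step 1: cyclic averages.** Extend $p_n$ and $f_n=F(p_n)$ to $\mathbb Z$ with period $N+1$, and let $\mathbb E$ denote the average in $n$ over a period. For $j\ge0$, put
$$D_j=\mathbb E\|p_{n+j}-p_n\|^2,\qquad U_j=\mathbb E\|f_{n+j}-f_n\|^2,\qquad V_j=\mathbb E\langle f_n,p_{n+j}-p_{n-j}\rangle.$$
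A shift of the index gives
$$V_j=2\,\mathbb E\langle f_n,p_{n+j}-p_n\rangle+\mathbb E\langle f_{n+j}-f_n,p_{n+j}-p_n\rangle.$$
In the first average, the terms with $0\le n\le N-j$ are nonnegative. There are at most $j$ other terms, each at least $-M\Delta$. Hence
$$\beta D_j\le V_j+\frac{2M\Delta\,j}{N+1}. \tag{3.3}$$

**Step 2: averaging over the lag.** For $s\ge0$, put $r=\tanh(s/2)$ and
$$w_0=\frac{1-r}2,\qquad w_j=\frac{1-r^2}2\,r^{j-1}\quad(j\ge1).$$
Summing geometric series, we find $\sum w_j=1$, $\sum jw_j=e^s/2$, and
$$\sum_jw_j(1-e^{ij\xi})=\frac{1-e^{i\xi}}{(1-e^{i\xi})+e^{-s}(1+e^{i\xi})}.$$
With $\ell_\xi=\log|\tan(\xi/2)|\in[-\infty,\infty]$, the real and imaginary parts give
$$\sum_jw_j(1-\cos j\xi)=\Lambda(s+\ell_\xi),\qquad\Big|\sum_jw_j\sin j\xi\Big|=\Theta(s+\ell_\xi). \tag{3.4}$$
Values at $\pm\infty$ are understood as limits.

In the complexification of $\mathcal H$, write $p_n=\sum_\xi\hat p(\xi)e^{in\xi}$ and $f_n=\sum_\xi\hat f(\xi)e^{in\xi}$, where $\xi$ runs over the multiples of $2\pi/(N+1)$ modulo $2\pi$. Put $a_\xi=\sqrt2\|\hat p(\xi)\|$ and $b_\xi=\sqrt2\|\hat f(\xi)\|$. Parseval's identity gives
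$$D_j=\sum_\xi a_\xi^2(1-\cos j\xi),\qquad U_j=\sum_\xi b_\xi^2(1-\cos j\xi),\qquad V_j=\sum_\xi v_\xi\sin j\xi,$$
where $v_\xi$ does not depend on $j$ and $|v_\xi|\le a_\xi b_\xi$. For all $s\in\mathbb R$, define
$$d(s)=\sum_\xi a_\xi^2\Lambda(s+\ell_\xi),\qquad u(s)=\sum_\xi b_\xi^2\Lambda(s+\ell_\xi),\qquad g(s)=\sqrt{d'(s)u'(s)}.$$
The functions $d$ and $u$ are smooth, nonnegative and nondecreasing. For $s\ge0$, (3.4) shows that $d(s)=\sum w_jD_j$ and $u(s)=\sum w_jU_j$. In particular, $d(0)=D_1/2$ and $u(0)=U_1/2\le2M^2$. Together with Jensen's inequality for $\Omega$, this yields
$$\varepsilon_1^2/2\le d(s)\le\Delta^2,\qquad u(s)\le\Omega(d(s))\qquad(s\ge0). \tag{3.5}$$
By the Cauchy–Schwarz inequality, $\sum_\xi a_\xi b_\xi\Lambda'(\sigma+\ell_\xi)\le g(\sigma)$. Averaging (3.3) with the weights $w_j$ and using (3.4) and Lemma 3.3, we obtain
$$\beta d(s)\le(K*g)(s)+\frac{M\Delta e^s}{N+1}\qquad(s\ge0). \tag{3.6}$$

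**Step 3: removing the scales at which $d$ grows quickly.** Let
$$E=\{s\ge0:\ d(\sigma)\le e^{\eta(\sigma-s)}d(s)\ \text{ for all }\sigma\ge s\}.$$
Apply Riesz's rising sun lemma to $\log d(s)-\eta s$, which tends to $-\infty$. Each component of $[0,\infty)\setminus E$ is a bounded interval whose endpoints $a<b$ satisfy $\eta(b-a)\le\log d(b)-\log d(a)$. Summing over the components gives
$$\big|[0,\infty)\setminus E\big|\le\eta^{-1}\log(2\Delta^2/\varepsilon_1^2)\le\eta^{-1}\log Q. \tag{3.7}$$

Let $s\in E$ with $s\ge1$. For every $\sigma\ge0$ we have $1/d(s)\le e^{\eta|s-\sigma|}/d(\sigma)$. The negative values of $\sigma$ contribute
$$\frac1{d(s)}\int_{-\infty}^0K(s-\sigma)g(\sigma)\,d\sigma\le K(s)\frac{\sqrt{d(0)u(0)}}{d(0)}\le\frac{2M}{\varepsilon_1}e^{-s}\le\beta Qe^{-s}.$$
Dividing (3.6) by $\beta d(s)$ therefore gives
$$1\le\frac1\beta\int_0^\infty K(s-\sigma)e^{\eta|s-\sigma|}\frac{g(\sigma)}{d(\sigma)}\,d\sigma+Q\Big(e^{-s}+\frac{e^s}{N+1}\Big).$$
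Put $T=1+\log Q>1$ and integrate over the possibly empty set $E\cap[T,\log(N+1)-T]$. The last term contributes at most $2Qe^{-T}<1$. By (3.7) and Lemma 3.3,
$$\log(N+1)\le\frac{\pi I}{2\beta(1-\eta)}+\Big(2+\frac1\eta\Big)\log Q+3,\qquad I:=\int_0^\infty\frac{\sqrt{d'u'}}{d}\,ds. \tag{3.8}$$

**Step 4: two estimates of $I$.** By (3.5) and the Cauchy–Schwarz inequality,
$$I^2\le\int_0^\infty u'\,ds\int_0^\infty\frac{d'}{d^2}\,ds\le\frac{2\omega(\Delta)^2}{\varepsilon_1^2}.$$
This gives the second entry of the minimum in (3.2).

For the first entry, put $W=\int_{\varepsilon_1}^\Delta\omega(t)t^{-2}dt$. On $[\varepsilon_1^2/2,\Delta^2]$, define the nonincreasing Lipschitz function $\varphi(y)=1/(t\,\omega(t))$, where $t=\max\{\varepsilon_1,\sqrt y\}$. The arithmetic–geometric mean inequality gives
$$2I\le\int_0^\infty\varphi(d)u'\,ds+\int_0^\infty\frac{d'}{\varphi(d)d^2}\,ds.$$
The second integral is at most
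$$\int_{\varepsilon_1^2/2}^{\Delta^2}\frac{dy}{\varphi(y)y^2}=\frac{\omega(\varepsilon_1)}{\varepsilon_1}+2W.$$
In the first integral, write $\varphi(d)=\varphi(\Delta^2)-\int_d^{\Delta^2}\varphi'(y)\,dy$. By (3.5), the integral of $u'$ over $\{s\ge0:d(s)\le y\}$ is at most $\Omega(y)$. Fubini's theorem and an integration by parts give
$$\begin{aligned}\int_0^\infty\varphi(d)u'\,ds&\le\varphi(\Delta^2)\Omega(\Delta^2)-\int_{\varepsilon_1^2}^{\Delta^2}\varphi'(y)\Omega(y)\,dy\\&=\frac{\omega(\Delta)}\Delta+\int_{\varepsilon_1}^\Delta\frac{\omega(t)+t\omega'(t)}{t^2}\,dt\\&=\frac{2\omega(\Delta)}\Delta-\frac{\omega(\varepsilon_1)}{\varepsilon_1}+2W.\end{aligned}$$
Hence $I\le2W+\omega(\Delta)/\Delta$, and (3.8) proves (3.2). $\square$

**Theorem 3.5.** *Assume $(B_1)$–$(B_2)$, and also $(B_3)$ for Version II. Algorithm 2.3 has the following properties for every starting point.*

*(a) The sequence $\{x^k\}$ converges strongly to the solution $x^*$ of (BVI). In Version I, so do $\{y^k\}$ and $\{z^k\}$.*

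*(b) For each $\eta>0$ there is a constant $c$, depending only on $\eta,\beta,\omega,\rho$, such that, if the problem belongs to $\mathcal P(\beta,\omega,\rho)$, then*
$$\log\big(1+N_\varepsilon(\{x^k\})\big)\le(\pi+\eta)\Phi(\varepsilon)+c\log\frac1\varepsilon\qquad(0<\varepsilon\le\tfrac12). \tag{3.9}$$

*(c) If $\omega$ is constant, (3.9) holds with $\pi/\sqrt2$ in place of $\pi$.*

*Proof.* (a) Choose a class $\mathcal P(\beta,\omega,\rho)$ containing the problem. By Lemma 3.2, Lemma 3.4 applies to finite subsequences of $\{p^k\}$ with
$$\Delta=2\rho,\qquad M=\beta\rho+\omega(\rho).$$
Since $\varepsilon_1\ge\varepsilon/\sqrt2$, it shows that $N_\varepsilon(\{p^k\})<\infty$ for every $\varepsilon$. So $p^k$ converges to some $\bar p\in C$, and $x^k\to\bar p$ by Lemma 3.1.

We claim that $\bar p\in \mathrm{Sol}(G,C)$. In Version II, let $k\to\infty$ in $\langle k^{-1}F(p^k)+G(p^k),y-p^k\rangle\ge0$, where $y\in C$.

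In Version I, $\bar p$ lies in every $C_k$, so $\langle G(y^k),\bar p-y^k\rangle\le0$. Moreover, $z^k\to\bar z:=Pr_C(\bar p-G(\bar p))$. Each $s\in\{1,\frac12,\frac14,\dots\}$ equals $s_k$ for infinitely many $k$. Passing to the limit along these $k$ gives
$$\langle G(\bar p+s(\bar z-\bar p)),\bar p-\bar z\rangle\le0.$$
Letting $s\to0$ and using $(P_1)$, we get $\|\bar p-\bar z\|^2\le\langle G(\bar p),\bar p-\bar z\rangle\le0$. Thus $\bar z=\bar p$. This proves the claim and shows that $y^k,z^k\to\bar p$.

By (3.1), $\langle F(\bar p),x^*-\bar p\rangle\ge0$. By the claim, $\langle F(x^*),\bar p-x^*\rangle\ge0$. Adding these inequalities and using strong monotonicity gives $\bar p=x^*$.

(b) Fix $\theta\in(0,\frac12)$ and put $n_0=\lceil2/(\theta\varepsilon)\rceil$. Let $k_0<\dots<k_N$ be indices of successive $\varepsilon$-jumps of $\{x^k\}$. If $N\le n_0+1/\theta$, the logarithmic term in (3.9) suffices.

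Otherwise, by Lemma 3.1, successive points of the chain $p^{k_{n_0}},\dots,p^{k_N}$ are at distance at least $(1-\theta)\varepsilon$. Apply Lemma 3.4 to this chain, with $\theta$ in place of $\eta$. Here $\varepsilon_1\ge a\varepsilon$, where $a=(1-\theta)^2$. Since $\omega$ is nondecreasing,
$$\int_{a\varepsilon}^{a}\frac{\omega(t)}{t^2}\,dt=\frac1a\int_\varepsilon^1\frac{\omega(at)}{t^2}\,dt\le\frac{\beta\Phi(\varepsilon)}a.$$
Using $1+N\le(1+n_0)(1+N-n_0)$, we obtain
$$\log(1+N)\le\pi(1-\theta)^{-3}\Phi(\varepsilon)+c\log(1/\varepsilon),$$
with $c$ depending only on $\theta,\beta,\omega,\rho$. A sufficiently small $\theta$ gives (3.9).

(c) If $\omega\equiv L$, use the second entry of the minimum in (3.2) and the identity $L/(\beta\varepsilon)=\Phi(\varepsilon)+L/\beta$. $\square$

## 4. OPTIMALITY RESULTS

In this section we assume
$$\dim\mathcal H=\infty,\qquad\lim_{t\downarrow0}\frac{\omega(t)}t=\infty,\qquad\beta\rho>\omega(0). \tag{4.1}$$
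The second condition gives $\log(1/\varepsilon)=o(\Phi(\varepsilon))$, so the last term of (3.9) is negligible. Put $\nu(t)=t\omega'(t)/\omega(t)$. Concavity of $\Omega$ implies $0\le\nu\le1$. We call $\omega$ *nearly Lipschitz* if $\nu(t)\to1$ as $t\downarrow0$, and we set
$$c_\omega=\begin{cases}\pi/\sqrt2&\text{if $\omega$ is constant},\\ \pi&\text{if $\omega$ is nearly Lipschitz},\\ \frac\pi2\log3&\text{otherwise}.\end{cases}$$

A *method* knows $C$, $F$ and the parameters of the class. At step $k=1,2,\dots$ it produces an iterate $w^k\in\mathcal H$ and a query point $q^k\in\mathcal H$. Both are arbitrary deterministic functions of these data and of the earlier answers $G(q^1),\dots,G(q^{k-1})$. We extend these functions arbitrarily to lists of answers on which they are undefined. Algorithm 2.3 is a method: between two outer iterates it repeats the earlier one, which does not change $N_\varepsilon$.

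Let $\mathcal P_0$ be the subclass of $\mathcal P(\beta,\omega,\rho)$ in which $G$ is the $1$-Lipschitz gradient of a convex function on $\mathcal H$. A method is *convergent* on a class if $w^k\to x^*$ strongly for each problem in it.

We first construct long chains. One component is a helix in Hilbert space, in the sense of von Neumann and Schoenberg [19].

**Lemma 4.1.** *Let $0<c<c_\omega$. For every sufficiently small $\varepsilon$ there are a separable Hilbert space $X$, a bounded skew-adjoint operator $J$ on $X$, and a chain $p_0,\dots,p_N$ for $F_0=\beta\,\mathrm{Id}+J$ such that:*

*(i) $\|p_{n+1}-p_n\|>\varepsilon$ for $n<N$, and $\log(N+1)\ge c\,\Phi(\varepsilon)$;*

*(ii) on $P=\mathrm{conv}\{p_0,\dots,p_N\}$, the map $F_0$ has modulus $\omega$ and satisfies $\|F_0(x)\|\le\beta\rho$.*

*Proof.* **Step 1: parameters.** For $\eta\in(0,1)$, put $T=1/\eta$ and
$$\lambda=\int_{\mathbb R}\Lambda'(s)e^{\eta|s|}ds\Big/\int_{-T}^T\Theta(s)e^{-\eta|s|}ds.$$
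Then $\lambda\to2/\pi$ as $\eta\to0$. Fix $\eta$ so that
$$\lambda\le1,\qquad\frac{(1-\eta)^2}{\lambda}\cdot\frac{2c_\omega}\pi>c. \tag{4.2}$$
By (4.1), we can fix $\tau\in(0,1)$ with
$$\omega(2\tau)\le\beta\rho,\qquad\omega(t)\ge5\beta\eta^{-3}t\quad(0\le t\le2\tau). \tag{4.3}$$

Let $\varepsilon<\tau$. Let $b_0\ge0$ be a bounded nonincreasing function on $[0,\tau^2]$, to be chosen in Step 5, with
$$\int_0^yb_0^2\le\Omega(y)\qquad(0\le y\le\tau^2). \tag{4.4}$$
Put $b=\max\{(1-\eta)b_0,\beta/\eta\}$ and $D=\varepsilon^2/(2-\eta)$. The map
$$y\mapsto\frac1{\lambda\beta}\int_0^y\frac{b(v)}{D+v}\,dv$$
is a bi-Lipschitz increasing bijection of $[0,\tau^2]$ onto an interval $[0,S]$. Its inverse $Y$ satisfies
$$b(Y)Y'=\lambda\beta(D+Y)\quad\text{a.e. on }[0,S]. \tag{4.5}$$
Let $N=\lfloor e^{S-2T}\rfloor$. Then
$$\log(N+1)\ge\frac{(1-\eta)^2}{\lambda\beta}\,W_\varepsilon-2T,\qquad W_\varepsilon:=\int_0^{\tau^2}\frac{b_0(y)}{\varepsilon^2/2+y}\,dy. \tag{4.6}$$

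**Step 2: the two components.** The matrix $((\eta-1)^{|n-m|})_{0\le n,m\le N}$ has all eigenvalues at least $\eta/2$, because its Toeplitz symbol is a Poisson kernel with minimum $\eta/(2-\eta)$. Thus $X_1=\mathbb R^{N+1}$ has a basis $e_0,\dots,e_N$ with
$$\langle e_n,e_m\rangle=\tfrac D2(\eta-1)^{|n-m|}.$$
We have $\|e_n-e_m\|\le\varepsilon$, with equality when $|n-m|=1$. Define a skew-adjoint operator $J_1$ by
$$\langle J_1e_n,e_m\rangle=-\beta\,\mathrm{sgn}(m-n)\langle e_n,e_m\rangle.$$
The absolute row and column sums of this matrix are at most $\beta D/\eta$. The Gram matrix has eigenvalues at least $D\eta/4$. Hence $\|J_1\|\le4\beta/\eta^2$. Moreover,
$$2\langle(\beta\,\mathrm{Id}+J_1)e_n,e_m-e_n\rangle=-\beta D\qquad(n<m). \tag{4.7}$$

Let $X_2$ be the complex space $L^2\big((0,S)\times(0,\infty),\,d\sigma\,e^{-\xi}d\xi\big)$, with the real inner product $\mathrm{Re}\int\bar fg$. Define
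$$h_n(\sigma,\xi)=\sqrt{Y'(\sigma)/2}\,\exp(in e^{T-\sigma}\xi),\qquad(J_2f)(\sigma,\xi)=i\,b(Y(\sigma))f(\sigma,\xi).$$
For $n<m$ and $s=T+\log(m-n)$, direct integration gives
$$\int_0^\infty\overline{h_n}h_m\,e^{-\xi}d\xi=\frac{Y'(\sigma)}{2(1-ie^{s-\sigma})}=\frac{Y'(\sigma)}2\big(1-\Lambda(s-\sigma)+i\Theta(s-\sigma)\big). \tag{4.8}$$
Take $X=X_1\oplus X_2$, $J=J_1\oplus J_2$ and $p_n=(e_n,h_n)$. Since $h_{n+1}\ne h_n$, we have $\|p_{n+1}-p_n\|>\varepsilon$.

**Step 3: the chain property.** Put $R=D+Y$ on $[0,S]$, and extend $R$ continuously by constants to $\mathbb R$. By (4.5), $0\le R'/R\le\eta$ a.e. Therefore
$$e^{-\eta|s-\sigma|}R(s)\le R(\sigma)\le e^{\eta|s-\sigma|}R(s).$$
For $0\le n<m\le N$, the number $s=T+\log(m-n)$ lies in $[T,S-T]$. Equations (4.5), (4.7) and (4.8), with an integration by parts, give
$$\begin{aligned}2\langle F_0p_n,p_m-p_n\rangle&=\int_0^Sb(Y)Y'\,\Theta(s-\sigma)\,d\sigma-\beta\Big(D+\int_0^SY'\Lambda(s-\sigma)\,d\sigma\Big)\\&=\lambda\beta\int_0^SR(\sigma)\Theta(s-\sigma)\,d\sigma-\beta\int_{\mathbb R}R(\sigma)\Lambda'(s-\sigma)\,d\sigma\\&\ge\beta R(s)\Big(\lambda\int_{-T}^T\Theta(t)e^{-\eta|t|}dt-\int_{\mathbb R}\Lambda'(t)e^{\eta|t|}dt\Big)=0.\end{aligned}$$

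**Step 4: the modulus.** Let $v=(v_1,v_2)$ belong to $P$ or to $P-P$. By (4.8) and convexity, $\|v\|\le2\tau$ and
$$\int_0^\infty|v_2(\sigma,\xi)|^2e^{-\xi}d\xi\le Y'(\sigma)\quad\text{a.e.}$$
Write the left side as $\chi(Y(\sigma))Y'(\sigma)$, with $0\le\chi\le1$. Then $\|v_2\|^2=\int_0^{\tau^2}\chi$. Since $b$ is nonincreasing, (4.4) gives
$$\|J_2v_2\|^2=\int_0^{\tau^2}b^2\chi\le\int_0^{\|v_2\|^2}b^2\le(1-\eta)\Omega(\|v\|^2)+\beta^2\eta^{-2}\|v\|^2.$$
By skew-adjointness and (4.3),
$$\|F_0v\|^2=\beta^2\|v\|^2+\|Jv\|^2\le18\beta^2\eta^{-4}\|v\|^2+(1-\eta)\Omega(\|v\|^2)\le\omega(\|v\|)^2.$$
As $\omega(2\tau)\le\beta\rho$, this proves both assertions of (ii).

**Step 5: the choice of $b_0$.** In view of (4.2) and (4.6), it remains to arrange that
$$\liminf_{\varepsilon\downarrow0}\frac{W_\varepsilon}{\beta\Phi(\varepsilon)}\ge\frac{2c_\omega}\pi. \tag{4.9}$$

If $\omega\equiv L$, take $b_0(y)=(L\varepsilon/\sqrt2)/(\varepsilon^2/2+y)$. Then $\int_0^\infty b_0^2=L^2$ and $W_\varepsilon=\sqrt2L/\varepsilon+o(1)$, so (4.4) and (4.9) hold.

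In the other cases, take $b_0=\omega(\varepsilon)/\varepsilon$ on $[0,\varepsilon^2]$ and $b_0=\sqrt{\Omega'}$ on $(\varepsilon^2,\tau^2]$. By concavity of $\Omega$, this function is nonincreasing and satisfies (4.4). Substituting $y=t^2$ gives
$$W_\varepsilon=\frac{\omega(\varepsilon)}\varepsilon\log3+\int_\varepsilon^\tau\frac{2\sqrt{\nu(t)}\,\omega(t)}{\varepsilon^2/2+t^2}\,dt. \tag{4.10}$$
Since $\sqrt\nu\ge\nu$ and $4/3>\log3$,
$$W_\varepsilon\ge\log3\,\Big(\frac{\omega(\varepsilon)}\varepsilon+\int_\varepsilon^\tau\frac{\omega'(t)}t\,dt\Big)\ge\log3\int_\varepsilon^\tau\frac{\omega(t)}{t^2}\,dt.$$
This proves (4.9) when $c_\omega=\frac\pi2\log3$.

Finally, suppose that $\nu(t)\to1$, and fix $a>1$. Then $\omega(a\varepsilon)/\omega(\varepsilon)\to a$, so $\Phi(a\varepsilon)/\Phi(\varepsilon)\to1$ by l'Hôpital's rule. Restricting the integral in (4.10) to $[a\varepsilon,\tau]$ shows that the lower limit in (4.9) is at least $2/(1+1/(2a^2))$. Let $a\to\infty$. $\square$

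Next we force a method to follow a given chain. The use of directions orthogonal to all previous queries is the resisting oracle idea of Nemirovsky and Yudin [18].

**Lemma 4.2.** *Let $0<\theta<1$, and let $P$ be a closed convex subset of a separable Hilbert space $X$. Identify $\mathcal H$ with $X\oplus Z$, where $\dim Z=\infty$. Let $F_0:P\to X$ be continuous and $\beta$-strongly monotone, with modulus $\theta\omega$ and $\|F_0(x)\|\le\theta\beta\rho$ on $P$. Let $\{p_n\}_{n\ge0}$ be a convergent $F_0$-chain in $P$, and let $\alpha_n>0$.*

*For every method convergent on $\mathcal P_0$, there are a problem in $\mathcal P_0$ and indices $k_0<k_1<\cdots$ with $\|Pr_X(w^{k_n})-p_n\|<\alpha_n$ for all $n$.*

*Proof.* Choose $r>0$ with $r^2\le(1-\theta^2)\rho^2$ and $\beta^2t^2\le(1-\theta^2)\omega(t)^2$ for $t\le2r$. Put
$$C=P\times\{z\in Z:\|z\|\le r\},\qquad F(x,z)=(F_0(x),\beta z).$$
Then $F$ satisfies $(B_1)$, has modulus $\omega$, and is bounded in norm by $\beta\rho$ on $C$.

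We construct $G$ while the method runs. After it produces $w^k$ and $q^k$, choose a unit vector $f_k\in Z$ orthogonal to $f_1,\dots,f_{k-1}$ and to $q^1,\dots,q^k$. Define a closed convex set $H_k\subset\mathcal H$ by the inequality
$$\langle z,f_1\rangle\ge r/2\quad(k=1),\qquad\langle z,f_k\rangle\ge\tfrac12\langle z,f_{k-1}\rangle\quad(k\ge2), \tag{4.11}$$
together with one more inequality if a new stage begins at step $k$.

Stage $0$ begins at step $1$. If stage $n$ is current and began before step $k$, and if $\|Pr_X(w^k)-p_n\|<\alpha_n$, we put $k_n=k$ and begin stage $n+1$. When stage $n$ begins at step $k$, the additional inequality defining $H_k$ is
$$\langle F_0(p_n),x-p_n\rangle+\mu_k\big(r2^{-k}-\langle z,f_k\rangle\big)\ge0. \tag{4.12}$$
Here $\mu_k\ge0$ is so large that $q^1,\dots,q^k$ satisfy (4.12). This is possible because they are orthogonal to $f_k$.

If $n$ is the current stage, $H_k$ contains $(p_n,r\sum_{i\le k}2^{-i}f_i)$, so it is nonempty. It also contains $q^1,\dots,q^{k-1}$, since these points are orthogonal to both $f_{k-1}$ and $f_k$. We answer the $k$-th query with
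$$\sum_{i\le k}2^{-i}\big(q^k-Pr_{H_i}(q^k)\big).$$

Let $p=p_n$ if stage $n$ never ends, and let $p=\lim p_n$ if every stage ends. Put $z^*=r\sum_k2^{-k}f_k$. By the chain property, $(p,z^*)$ belongs to $C$ and to every $H_k$. Hence
$$G=\sum_{k\ge1}2^{-k}(\mathrm{Id}-Pr_{H_k})$$
is well defined. It is the $1$-Lipschitz gradient of the convex function $\sum_k2^{-k-1}\mathrm{dist}(\cdot,H_k)^2$, whose minimum on $C$ is zero. Thus
$$\mathrm{Sol}(G,C)=C\cap\bigcap_kH_k.$$
Since $q^k\in H_i$ for $i>k$, each answer given above equals $G(q^k)$.

Let $(x,z)\in \mathrm{Sol}(G,C)$. By (4.11), $\langle z,f_k\rangle\ge r2^{-k}$ for all $k$, so $\langle z^*,z-z^*\rangle\ge0$. By (4.12), $\langle F_0(p_n),x-p_n\rangle\ge0$ for every stage $n$ that is reached. Continuity then gives $\langle F_0(p),x-p\rangle\ge0$. Therefore $x^*=(p,z^*)$, and the problem belongs to $\mathcal P_0$.

The method is convergent, so $Pr_X(w^k)\to p$. If stage $n$ never ended, we would have $p=p_n$, and the test that ends this stage would eventually be met. Hence every stage ends. $\square$

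**Theorem 4.3.** *Assume (4.1), and let $0<c<c_\omega$. There is $\varepsilon_0>0$ such that every method convergent on $\mathcal P_0$ has the following properties.*

*(a) For every $\varepsilon\in(0,\varepsilon_0)$, there is a problem in $\mathcal P_0$ on which*
$$\log\big(1+N_\varepsilon(\{w^k\})\big)\ge c\,\Phi(\varepsilon). \tag{4.13}$$

*(b) If $\omega(0)=0$, there is a single problem in $\mathcal P_0$ on which (4.13) holds along a sequence $\varepsilon\to0$.*

*Proof.* Choose $0<\theta_0<\theta<1$ with $c<\theta_0c_\omega$. Multiplying $\omega$ by a positive constant multiplies $\Phi$ by that constant and leaves $c_\omega$ unchanged.

(a) Apply Lemma 4.1 with $\theta\omega$, $\theta\rho$ and $c/\theta$. Extend the chain by repeating its last point. Its $N$ jumps are strictly larger than $\varepsilon$, so Lemma 4.2 with sufficiently small $\alpha_n$ gives (4.13).

(b) Put $\kappa=\sqrt{(\theta^2-\theta_0^2)/2}$, $t_1=\infty$ and $\rho_1=\theta\rho/2$. We apply Lemma 4.1 repeatedly, with $\theta_0\omega$, $\rho_i$ and $c/\theta_0$. Any $\rho_i>0$ is allowed because $\omega(0)=0$. The $i$-th application gives $\varepsilon_i<1/i$, a polytope $P_i\subset X_i$, a linear map $F_i$, and a chain with $N_i$ jumps larger than $\varepsilon_i$, where $\log(1+N_i)\ge c\,\Phi(\varepsilon_i)$.

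For $i\ge2$, the radius $\rho_i$ is chosen as follows. By (4.1), there is $0<t_i<\min\{t_{i-1},1/i\}$ such that the operator norms of the earlier maps satisfy
$$t\max_{l<i}\|F_l\|\le\kappa\,\omega(t)\qquad(0\le t\le t_i).$$
Put $\rho_i=2^{-i}\min\{\theta\rho,\ \kappa\,\omega(t_i)/(2\beta)\}$.

On $P_i$ we have $\|x\|\le\|F_ix\|/\beta\le\rho_i$. Hence $P=\prod_iP_i$ is a compact convex subset of $X=\bigoplus_iX_i$. The map $F_0=\bigoplus_iF_i$ is $\beta$-strongly monotone on $P$ and is bounded there by $\theta\beta\rho$.

Let $x,x'\in P$ be distinct, and choose $i$ with $t=\|x-x'\|\in(t_{i+1},t_i]$. Treating the coordinates $l<i$, $l=i$ and $l>i$ separately gives
$$\|F_0(x)-F_0(x')\|^2\le\kappa^2\omega(t)^2+\theta_0^2\omega(t)^2+\sum_{l>i}(2\beta\rho_l)^2\le\theta^2\omega(t)^2.$$
So $F_0$ has modulus $\theta\omega$, and in particular it is continuous.

Start with every coordinate at the first point of its chain. Move the first coordinate through its chain, then the second, and so on. The resulting sequence converges. It is an $F_0$-chain, since each coordinate contributes a nonnegative term to the defining inner product. For every $i$ it has $N_i$ successive jumps larger than $\varepsilon_i$. Lemma 4.2 with sufficiently small $\alpha_n$ completes the proof. $\square$

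Combining Theorem 3.5 for Version I with Theorem 4.3 gives the optimal worst-case behaviour.

**Corollary 4.4.** *Assume (4.1). Let $N^*(\varepsilon)$ be the infimum, over all methods convergent on $\mathcal P(\beta,\omega,\rho)$, of the supremum of $N_\varepsilon(\{w^k\})$ over that class. Then*
$$\frac\pi2\log3\le\liminf_{\varepsilon\downarrow0}\frac{\log N^*(\varepsilon)}{\Phi(\varepsilon)}\le\limsup_{\varepsilon\downarrow0}\frac{\log N^*(\varepsilon)}{\Phi(\varepsilon)}\le\pi.$$
*The limit exists and equals $\pi/\sqrt2$ if $\omega$ is constant, and $\pi$ if $\omega$ is nearly Lipschitz. In particular:*

*(i) if $\omega\equiv L$, then $\log N^*(\varepsilon)\sim\dfrac{\pi L}{\sqrt2\,\beta\varepsilon}$;*

*(ii) if $\omega(t)=Lt^\alpha$ with $0<\alpha<1$, then $\log N^*(\varepsilon)$ has exact order $\dfrac{L}{\beta(1-\alpha)}\,\varepsilon^{\alpha-1}$;*

*(iii) if $\omega(t)=Lt\log(1/t)$ for $t\le1/e$ and $\omega(t)=L/e$ for $t\ge1/e$, then $\log N^*(\varepsilon)\sim\dfrac{\pi L}{2\beta}\log^2\dfrac1\varepsilon$.*

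*Version I of Algorithm 2.3 attains these orders and exact constants without knowing $\omega$ or $\rho$.*
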